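\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\udiff}{u_{\mathrm{diff}}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\util}{util}
\DeclareMathOperator{\egal}{egal}
\DeclareMathOperator{\candegal}{candegal}
\DeclareMathOperator{\eval}{eval}

\title{On Coalitional Manipulation of $\ell$-Bloc:\\ One Knapsack Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredereck, Kaczmarczyk, and Niedermeier classified the complexity of coalitional
manipulation under $\ell$-Bloc, where each vote approves $\ell$ of $m$ candidates
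and the $k$ most approved candidates are shortlisted. We give a short proof of
their classification. The main step shows that the shortlists a coalition can
make co-winning are described by at most $2m$ score cutoffs, each of which forces
some candidates, forbids others, and imposes one knapsack inequality. For $n$
voters and $r$ manipulators, this solves the utilitarian and candidate-wise
egalitarian problems with $O(nm+k^2m^2r)$ arithmetic operations under
lexicographic, optimistic, or pessimistic tie-breaking. For the egalitarian
problem we give short proofs of the hardness results, and a single integer
program shows, for the same three kinds of tie-breaking, fixed-parameter
tractability in $r$ plus the number of utility values.
\end{abstract}

\section{Introduction}

A film club is shortlisting from five films $a,b,c,d,e$ and breaks ties
alphabetically. Five members have voted and the films are level. Two friends vote
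last. Suppose first that three films are shortlisted and that a ballot approves
one film. The friends would like $c$, $d$, and $e$, but this takes three
approvals and they have two. Suppose next that two films are shortlisted and that
a ballot approves four. The friends would like $d$ and $e$, and now they have
plenty of approvals. However, each of them must also approve two of $a,b,c$. One
of these films is then approved by both friends and finishes ahead of $d$ and
$e$.

Thus a coalition can fail through a shortage of approvals or through a surplus.
The proof in this paper rests on the fact that the voting rule determines in
advance which of the two can occur. If a ballot approves $\ell$ candidates and
$k$ are shortlisted, then a shortage requires $\ell<k$ and a surplus requires
$\ell>k$. Either way, only one inequality has to be checked.

\mypar{Our Contributions.}
We reprove the classification of coalitional manipulation under $\ell$-Bloc by
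Bredereck, Kaczmarczyk, and Niedermeier~\cite{BKN}. Let there be $m$ candidates,
$n$ voters, and $r$ manipulators, whose utility functions take $\udiff$ different
values. As in~\cite{BKN}, optimistic and pessimistic tie-breaking refer to the
coalition's own evaluation function. The classification has three parts.
\begin{enumerate}
\item With utilitarian or candidate-wise egalitarian evaluation, and
lexicographic, optimistic, or pessimistic tie-breaking, the problem is solvable
in $O(k^2m^2(n+r))$ time \cite[Theorem~4]{BKN}. Our Theorem~\ref{thm:poly} gives
$O(nm+k^2m^2r)$. Both bounds count arithmetic operations.
\item With egalitarian evaluation and any tie-breaking rule, it is NP-hard,
W[2]-hard for the parameter~$k$, and W[1]-hard for $r+k$
\cite[Corollary~3]{BKN}. This is our Theorem~\ref{thm:hard}.
\item With egalitarian evaluation, and lexicographic, optimistic, or pessimistic
tie-breaking, it is fixed-parameter tractable for $r+\udiff$
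\cite[Theorems~5 and~6]{BKN}. This is our Theorem~\ref{thm:fpt}.
\end{enumerate}
For the first part, Lemma~\ref{lem:main} replaces the original case analysis. It
also makes the separate algorithm of~\cite{BKN} for $\ell=k$ and for identical
manipulative votes unnecessary. For the second part, we construct an election
with no sincere voters, so there are no scores to adjust. For the third part, a
formula for the worst tied outcome lets one integer program replace three,
without indicator variables. We use no result of~\cite{BKN}. The only outside
results are Lenstra's theorem and the hardness of \textsc{Set Cover} and
\textsc{Clique}.

\mypar{Related Work.}
Utility-based manipulation of multiwinner rules by one voter was studied by Meir
et al.~\cite{MPRZ} and by Obraztsova et al.~\cite{OZE}. The closest work
is~\cite{BKN}, which we cite in its arXiv version of August 2019; we have not
compared it with the later journal text. From it we take the model and several
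ideas: guessing a cutoff score, using a knapsack table, replacing additive
tie-breaking by an order, reducing from \textsc{Set Cover}, expressing an
equation by two opposed manipulators, and grouping candidates into types for an
integer program. Guo et al.~\cite{GHZ} ask how many current winners a coalition
can displace. They too translate a cutoff into lower and upper bounds on added
scores, and they characterize the achievable score vectors for a class of rules
that includes $\ell$-Bloc. In their problem the sincere scores determine whom to
promote, so no search over shortlists arises.

Three further ingredients are standard. Observation~\ref{obs:alloc} is a form of
McNaughton's wrap-around rule~\cite{McN}; see Xia et al.~\cite{XCP} for scheduling
arguments in manipulation. Lemma~\ref{lem:pess} adapts the dual formula for a sum
of extreme values, as used by Ogryczak and Tamir~\cite{OT}. Our \textsc{Clique}
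reduction follows Marx's grid tiling construction~\cite{Marx}.

\mypar{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions.
Section~\ref{sec:ties} contains two lemmas on egalitarian tie-breaking, and
Section~\ref{sec:manip} proves the three theorems. Section~\ref{sec:add}, on the
polynomial-time algorithm, can be read without Section~\ref{sec:ties}.

\section{Preliminaries}\label{sec:prelim}

We write $[h]=\{1,\dots,h\}$ and $g(X)=\sum_{c\in X}g(c)$. An election has a set
$C$ of $m$ candidates and a multiset $V$ of $n$ rankings of $C$. Under
\emph{$\ell$-Bloc}, where $1\le\ell<m$, a vote approves its first $\ell$
candidates. The number of votes in $V$ that approve $c$ is $\score_V(c)$.

Fix $k$ with $1\le k<m$. Following~\cite{BKN}, we call a $k$-element subset of
$C$ a \emph{$k$-egroup}. Given scores $f\colon C\to\mathbb Q$, a number $t$
\emph{separates} a $k$-egroup $S$ if $f\ge t$ on $S$ and $f\le t$ on
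$C\setminus S$. The egroup is \emph{co-winning} if some number separates it. In
that case the $k$-th largest score does.

A problem is \emph{fixed-parameter tractable} for a parameter $p$ if instances
of length $L$ can be solved in time $g(p)L^{O(1)}$ for a computable function $g$.
By Lenstra's theorem~\cite{Len}, deciding whether a system of linear inequalities
with integer coefficients has an integer solution is fixed-parameter tractable
for the number of variables. \textsc{Set Cover} is NP-hard and W[2]-hard for the
size of the cover, and \textsc{Clique} is W[1]-hard for the size of the
clique~\cite{Cyg}. Utilities are written in binary. In explicit running times, an
arithmetic operation counts as one step.

\section{Model for Coalitional Manipulation}\label{sec:model}

\subsection{Evaluating $k$-egroups}

There are $r\ge1$ manipulators with utility functions
$u_1,\dots,u_r\colon C\to\mathbb N$. The \emph{utilitarian}, \emph{candidate-wise
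egalitarian}, and \emph{egalitarian} evaluations of $S$ are
\[
\util(S)=\sum_{c\in S}\sum_{i}u_i(c),\qquad
\candegal(S)=\sum_{c\in S}\min_i u_i(c),\qquad
\egal(S)=\min_i u_i(S).
\]
Let $\eval$ be one of them. A \emph{tie-breaking rule} selects one co-winning
egroup. A \emph{lexicographic} rule prefers, among candidates of equal score,
those that come earlier in a given order. An \emph{optimistic} rule selects a
co-winning egroup that maximizes $\eval$, and a \emph{pessimistic} rule selects
one that minimizes it. For a tie-breaking rule $\mathcal F$, the problem is as
follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\ell$-Bloc-$\mathcal F$-$\eval$-\textsc{Coalitional Manipulation}
(\textsc{CM})\\[2pt]
\textbf{Input:} An election $(C,V)$, a size $k$, utility functions
$u_1,\dots,u_r$, and an integer $q\ge0$.\\
\textbf{Question:} Can $r$ votes be added to $V$ so that the $k$-egroup $S$
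selected by $\ell$-Bloc and $\mathcal F$ satisfies $\eval(S)\ge q$?
\end{minipage}}
\end{center}

\subsection{Distributing Approvals and Breaking Ties}

An \emph{allocation} is a function $x\colon C\to\{0,\dots,r\}$ with $x(C)=r\ell$.

\begin{observation}\label{obs:alloc}
The functions that count the approvals of $r$ votes are exactly the allocations.
\end{observation}
\begin{proof}
Any $r$ votes give an allocation. Conversely, write the candidates in a row, each
$c$ repeated $x(c)$ times consecutively, and deal the entries cyclically to the
$r$ manipulators. Each manipulator receives $\ell$ candidates, which are distinct
because $x(c)\le r$.
\end{proof}

A lexicographic rule can be absorbed into the scores. Let $\rho(c)$ be the number
of candidates after $c$ in its order, and define the \emph{perturbed score} of
$c$ as $\score_V(c)+\rho(c)/m$. Since $0\le\rho(c)/m<1$, the perturbation only
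resolves ties between integer scores, and it resolves them in the given order.
This proves the following.

\begin{observation}\label{obs:lex}
Let $s$ be the perturbed score and $x$ an allocation. Exactly one $k$-egroup is
co-winning under $s+x$, namely the one that the lexicographic rule selects under
$\score_V+x$.
\end{observation}

\section{Egalitarian Tie-Breaking}\label{sec:ties}

\subsection{Pessimistic: A Formula for the Worst Outcome}

A pessimist needs every co-winning egroup to be good for every manipulator. For
one manipulator, a single number $\lambda$ certifies this.

\begin{lemma}\label{lem:pess}
Let $t$ separate some $k$-egroup under $f$, and let $u\colon C\to\mathbb N$. Put
\[
g_{u,\lambda}(c)=
\begin{cases}
u(c)-\lambda & \text{if } f(c)>t,\\
\min\{0,\,u(c)-\lambda\} & \text{if } f(c)=t,\\
0 & \text{if } f(c)<t.
\end{cases}
\]
Then the minimum of $u(S)$ over all co-winning $k$-egroups $S$ equals the maximum
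of $k\lambda+g_{u,\lambda}(C)$ over all values $\lambda$ taken by $u$.
\end{lemma}
\begin{proof}
At most $k$ candidates score above $t$, and at least $k$ score $t$ or more. So a
$k$-egroup $S$ is co-winning exactly if it consists of all candidates above $t$
and some candidates at $t$. For such an $S$ and any $\lambda$, comparing
candidate by candidate gives
\[
u(S)=k\lambda+\sum_{c\in S}(u(c)-\lambda)\ \ge\ k\lambda+g_{u,\lambda}(C).
\]
Equality holds if $S$ takes the least useful candidates at $t$ and $\lambda$ is
the largest utility among those taken. If none is taken, let $\lambda$ be the
smallest value of $u$.
\end{proof}

\subsection{Optimistic: Choosing Is Hard}

If all candidates are tied, an optimist faces the following problem, which we
call \textsc{Selection}. Given a set $P$, functions
$u_1,\dots,u_r\colon P\to\mathbb N$, and integers $1\le k\le|P|$ and $q$, decide
whether some $k$-element set $S\subseteq P$ has $\egal(S)\ge q$.

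\begin{lemma}\label{lem:select}
\textsc{Selection} is NP-hard and W[2]-hard for $k$, even with $q=1$ and $0/1$
utilities. It is W[1]-hard for $r+k$.
\end{lemma}
\begin{proof}
For the first claim, let $P$ be the family of sets of a \textsc{Set Cover}
instance. For each element $i$, let $u_i$ be $1$ on the sets containing $i$ and
$0$ on the others. Then $\egal(S)\ge1$ says that $S$ is a cover.

For the second claim, consider the search for an $h$-clique in a graph with
vertex set $[N]$ and at least one edge. Let $P$ consist of all
$(i,j,\alpha,\beta)\in[h]^2\times[N]^2$ such that $\alpha=\beta$ if $i=j$, and
$\alpha,\beta$ are adjacent if $i\ne j$. We say that this quadruple lies in
\emph{cell} $(i,j)$, and write $\chi_{ij}$ for the indicator function of the cell.
Viewing $\alpha$ and $\beta$ as functions on $P$, form for every $(i,j)$ the
three functions
\[
\chi_{ij}-\chi_{11},\qquad
\alpha\cdot(\chi_{ij}-\chi_{ii}),\qquad
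\beta\cdot(\chi_{ij}-\chi_{jj}).
\]
Each such function $\varphi$ has $|\varphi|\le N$ and gives two utility functions,
$N+\varphi$ and $N-\varphi$. So $r=6h^2$. Set $k=h^2$ and $q=kN$.

A $k$-element set $S$ has $\egal(S)\ge q$ exactly if $\varphi(S)=0$ for all
$\varphi$. The functions of the first kind say that $S$ has equally many elements
in every cell, that is, one. If $(i,i,\alpha_i,\alpha_i)$ is its element in cell
$(i,i)$, then the other functions say that its element in cell $(i,j)$ is
$(i,j,\alpha_i,\alpha_j)$. Hence $S$ exists exactly if there are pairwise
adjacent vertices $\alpha_1,\dots,\alpha_h$.
\end{proof}

\section{Complexity of Coalitional Manipulation}\label{sec:manip}

\subsection{Utilitarian \& Candidate-Wise Egalitarian: One Inequality
Suffices}\label{sec:add}

Fix scores $s\colon C\to\mathbb Q$. We say that a cutoff $t$ \emph{admits} a
$k$-egroup $S$ if
\[
s(c)\ge t-r\ \text{ for all } c\in S
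\qquad\text{and}\qquad
s(c)\le t\ \text{ for all } c\notin S.
\]
Let $a_t(c)$ and $b_t(c)$ be the elements of $\{0,\dots,r\}$ nearest to
$\lceil t-s(c)\rceil$ and $\lfloor t-s(c)\rfloor$, respectively. Intuitively, a
member of $S$ needs $a_t(c)$ approvals, and a non-member can absorb $b_t(c)$.
Both numbers are nondecreasing in $t$. Define weights $w_t$, a capacity $B_t$,
and a set $T$ of at most $2m$ cutoffs by
\[
(w_t,B_t)=
\begin{cases}
(a_t,\ r\ell) & \text{if } \ell\le k,\\
(b_t,\ b_t(C)-r(\ell-k)) & \text{if } \ell>k,
\end{cases}
\qquad
T=\{s(c),\ s(c)+r : c\in C\}.
\]

\begin{lemma}\label{lem:main}
A $k$-egroup $S$ is co-winning under $s+x$ for some allocation $x$ if and only if
some $t\in T$ admits $S$ and satisfies $w_t(S)\le B_t$.
\end{lemma}
\begin{proof}
Let $t\in\mathbb Q$ and $x\colon C\to\{0,\dots,r\}$. Then $t$ separates $S$ under
$s+x$ exactly if $t$ admits $S$ and
\[
x(c)\in[a_t(c),r]\ \text{ for } c\in S,\qquad
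x(c)\in[0,b_t(c)]\ \text{ for } c\notin S.
\]
As $x$ varies within these intervals, $x(C)$ takes every integer value from the
sum of the lower ends to the sum of the upper ends. So $S$ is co-winning for some
allocation exactly if some $t\in\mathbb Q$ admits $S$ and satisfies
\begin{equation}\label{eq:two}
a_t(S)\ \le\ r\ell\ \le\ rk+b_t(C\setminus S).
\end{equation}

If $\ell\le k$, the right inequality always holds and the left one is
$w_t(S)\le B_t$. It remains true when $t$ decreases, so we may take the least $t$
that admits $S$. This is $\max_{c\notin S}s(c)\in T$.

If $\ell>k$, the left inequality always holds, as $a_t(S)\le rk$, and the right
one rearranges to $w_t(S)\le B_t$. It remains true when $t$ increases, so we may
take the greatest $t$ that admits $S$. This is $r+\min_{c\in S}s(c)\in T$.
\end{proof}

It remains to fill in a knapsack table for each cutoff.

\begin{theorem}\label{thm:poly}
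Let $\eval\in\{\util,\candegal\}$, and let $\mathcal F$ be lexicographic,
optimistic, or pessimistic. For all $\ell$, the problem
$\ell$-Bloc-$\mathcal F$-$\eval$-\textsc{CM} is solvable in $O(nm+k^2m^2r)$ time,
and hence in $O(k^2m^2(n+r))$ time.
\end{theorem}
\begin{proof}
We have $\eval(S)=v(S)$, where $v(c)$ is $\sum_i u_i(c)$ or $\min_i u_i(c)$. An
optimistic rule thus fills the contested places with tied candidates of largest
$v$, and a pessimistic rule with those of smallest $v$. The same value results
from the lexicographic rule that sorts by decreasing or increasing $v$,
respectively. So assume that $\mathcal F$ is lexicographic, and let $s$ be the
perturbed score. By Observations~\ref{obs:alloc} and~\ref{obs:lex} and
Lemma~\ref{lem:main}, it suffices to maximize $v(S)$, for each $t\in T$, over the
$k$-egroups $S$ that $t$ admits and that have $w_t(S)\le B_t$.

Let $C=\{c_1,\dots,c_m\}$. For $0\le h\le k$ and $0\le z\le kr$, let $D_j(h,z)$ be
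the largest value of a subset of $\{c_1,\dots,c_j\}$ of size $h$ and weight $z$
that includes all of these candidates with $s(c)>t$ and none with $s(c)<t-r$.
Then $D_0(0,0)=0$ and
\[
D_j(h,z)=\max
\begin{cases}
D_{j-1}(h,z) & \text{allowed if } s(c_j)\le t,\\
v(c_j)+D_{j-1}(h-1,\,z-w_t(c_j)) & \text{allowed if } s(c_j)\ge t-r,
\end{cases}
\]
where all other entries of $D_0$, and all entries with a negative argument, are
$-\infty$. Weights are at most $r$, so the table covers every $k$-egroup. We
accept if $D_m(k,z)\ge q$ for some $t\in T$ and some $z\le B_t$.

Computing $v$ and $s$ takes $O(m(n+r+\log m))$ time. There are at most $2m$
tables, each with $O(mk^2r)$ entries.
\end{proof}

In two special cases, treated in \cite[Proposition~3 and Corollary~2]{BKN}, no
table is needed.

\begin{corollary}\label{cor:fast}
In the setting of Theorem~\ref{thm:poly}, $O(m(m+r+n))$ time suffices if $\ell=k$,
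or if all manipulators must cast the same vote.
\end{corollary}
\begin{proof}
Sort the candidates by $v$ once. For a cutoff $t$, call a candidate \emph{free}
if $t-r\le s(c)\le t$; all others are forced into $S$ or out of it. If $\ell=k$,
the weight constraint is vacuous, so we complete the forced members with the most
valuable free candidates, if possible. This takes $O(m)$ time per cutoff.

Identical manipulators act like one manipulator facing the scores $s/r$, so we
apply Lemma~\ref{lem:main} to these scores with one manipulator. The scores are
distinct. Hence all free candidates have the same weight, except possibly one
with score $t$ (if $\ell\le k$) or $t-1$ (if $\ell>k$). Try both decisions for
this candidate. The weight of $S$ is then determined, and we check it and
complete $S$ as before.
\end{proof}

\begin{remark}
The argument above also avoids two difficulties in the proof of
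\cite[Theorem~4]{BKN}. That proof spends $O(k^2mr)$ time on each of up to
$m(n+r)$ guesses, which gives a factor $r$ more than the stated bound. Also, it
treats a surplus greedily, with a test that counts the spare capacity of the
promoted candidates on top of their $r$ approvals. Read literally, the test
accepts $\{d,e\}$ in the second scenario of our introduction. In~\eqref{eq:two},
the right inequality for this egroup reads $8\le4+3$ at the greatest admitting
cutoff, and fails.
\end{remark}

\subsection{Egalitarian: Hard, but Tractable for Few Manipulators and Values}

In an election without other voters, a large enough coalition can choose the
winners. It then still has to solve \textsc{Selection}.

\begin{theorem}\label{thm:hard}
For every $\ell\ge1$ and every tie-breaking rule $\mathcal F$, the problem
$\ell$-Bloc-$\mathcal F$-$\egal$-\textsc{CM} is NP-hard and W[2]-hard for $k$,
even with $q=1$ and $0/1$ utilities. It is W[1]-hard for $r+k$.
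\end{theorem}
\begin{proof}
Take an instance of \textsc{Selection}, and repeat one utility function until
$r\ge2k$. Let $C$ consist of $P$ and $r\ell$ dummy candidates of utility zero,
let $V$ be empty, and keep $k$ and $q$.

Suppose that $S\subseteq P$ solves the \textsc{Selection} instance. Let each
manipulator approve one member of $S$, so that every member is approved at least
twice, together with $\ell-1$ dummies that nobody else approves. Then $S$ is the
only co-winning egroup. Conversely, if any $k$-egroup has egalitarian value at
least $q$, then replacing its dummies by unused elements of $P$ solves the
\textsc{Selection} instance. The reduction preserves $k$, $q$, and $0/1$
utilities, and increases $r$ by at most $2k$. The claims follow from
Lemma~\ref{lem:select}.
\end{proof}

With few manipulators and few utility values there are few kinds of candidates,
and it is enough to count how each kind is treated.

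\begin{theorem}\label{thm:fpt}
Let $\mathcal F$ be lexicographic, optimistic, or pessimistic. Then
$\ell$-Bloc-$\mathcal F$-$\egal$-\textsc{CM} is fixed-parameter tractable for
$r+\udiff$, even if $\ell$ is part of the input.
\end{theorem}
\begin{proof}
Let $s$ be the perturbed score in the lexicographic case, and $\score_V$
otherwise. We seek an allocation $x$ such that $u_i(S)\ge q$ for all $i$. This
must hold for \emph{some} egroup $S$ co-winning under $s+x$ in the lexicographic
and optimistic cases, and for \emph{every} such egroup in the pessimistic case.

\mypar{Guesses and types.}
Try each of the at most $m(r+1)$ values $t=s(c)+j$ with $c\in C$ and
$0\le j\le r$. One of them is the $k$-th largest final score. In the pessimistic
case, also try all $r$-tuples $(\lambda_1,\dots,\lambda_r)$ of utility values.
The \emph{type} of $c$ consists of $u_1(c),\dots,u_r(c)$ and the signs of
$s(c)+j-t$ for $j=0,\dots,r$. These signs are nondecreasing and include at most
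one zero, so there are at most $(2r+3)\udiff^r$ types. Let $m_\tau$ be the number
of candidates of type~$\tau$.

\mypar{The integer program.}
For $0\le j\le r$ and $e\in\{0,1\}$, the variable $y_{\tau je}\ge0$ counts the
candidates of type $\tau$ that receive $j$ approvals and are in $S$ (for $e=1$)
or outside $S$ (for $e=0$). Omit the variable if $e=1$ and $s(c)+j<t$, or if
$e=0$ and $s(c)+j>t$, for the candidates $c$ of this type. The integer solutions
of
\[
\sum_{j,e}y_{\tau je}=m_\tau\ \text{ for all }\tau,\qquad
\sum_{\tau,j,e}j\,y_{\tau je}=r\ell,\qquad
\sum_{\tau,j,e}e\,y_{\tau je}=k
\]
describe exactly the pairs of an allocation $x$ and a $k$-egroup $S$ that $t$
separates under $s+x$. For each $i\in[r]$, add the constraint
\[
u_i(S)\ge q\quad\text{(lexicographic, optimistic)}
\qquad\text{or}\qquad
k\lambda_i+g_{u_i,\lambda_i}(C)\ge q\quad\text{(pessimistic)},
\]
where $g$ is as in Lemma~\ref{lem:pess} with $f=s+x$. Both constraints are linear
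in $y$, since the contribution of a candidate depends only on $\tau$, $j$, and
$e$. By Lemma~\ref{lem:pess}, the second holds for some $\lambda_i$ exactly if
every co-winning egroup gives manipulator $i$ utility at least $q$.

So the instance is positive exactly if one of at most $m(r+1)\udiff^r$ programs
is feasible. Each has $O(r^2\udiff^r)$ variables, and Lenstra's theorem applies.
\end{proof}

\section{Conclusion}

Table~\ref{tab:results} lists the results proved here next to their counterparts
in~\cite{BKN}. Together they cover all of the complexity results on coalitional
manipulation in the summary table of that paper.

\begin{table}[ht]
\centering\small
\caption{Coalitional manipulation under $\ell$-Bloc. Hardness holds for every
tie-breaking rule. The algorithms apply to lexicographic, optimistic, and
pessimistic tie-breaking.}\label{tab:results}
\smallskip
\begin{tabular}{lllll}
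\toprule
evaluation & restriction or parameter & complexity & here & in \cite{BKN}\\
\midrule
$\util$, $\candegal$ & none & $O(nm+k^2m^2r)$ & Thm.~\ref{thm:poly} & Thm.~4\\
$\util$, $\candegal$ & $\ell=k$ or identical votes & $O(m(m+r+n))$ &
 Cor.~\ref{cor:fast} & Cor.~2, Prop.~3\\
$\egal$ & $k$; $q=1$, $0/1$ utilities & NP-hard, W[2]-hard &
 Thm.~\ref{thm:hard} & Cor.~3\\
$\egal$ & $r+k$ & W[1]-hard & Thm.~\ref{thm:hard} & Cor.~3\\
$\egal$ & $r+\udiff$ & FPT & Thm.~\ref{thm:fpt} & Thms.~5, 6\\
\bottomrule
\end{tabular}
\end{table}

The argument depends on the simple form of allocations: each candidate has an
interval of possible gains, and a single equation links the candidates. For
scoring rules with more than two score values, the possible gains obey further
constraints~\cite{GHZ}. It would be interesting to know for which of these rules
a bounded number of knapsack inequalities per cutoff still suffices.

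\end{document}
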